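# PACKING AND COVERING A TREE BY SUBTREES: ARBITRARY CAPACITIES AND BOUNDED FORKS

Claude

*Autonomous unpublished manuscript*

Bárány, Edmonds and Wolsey proved that two polyhedra describing packings of subtrees of a tree are integral if the vertex capacities are integers that do not decrease away from a root. For every tree and every positive integer capacity function, we determine the worst integrality gap of both polyhedra up to an absolute constant factor. The answer is a minimum cut formula, and a randomised polynomial-time algorithm attains the upper bound. We also extend exact integrality to integer capacities that do not decrease away from a path, and polynomial-time covering from fork-free families to families with forks of bounded size.

## 1. Introduction

Let $R$ be a tree on a set $V$ of $n$ vertices, with capacities $a:V\to\mathbf R_+$. Let $\mathcal F$ be a family of $m$ nonempty subtrees, repetitions allowed, and write $[u,v]$ for the path from $u$ to $v$. Bárány, Edmonds and Wolsey [2] studied the packing problem

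$$(P_1)\qquad \max\Big\{\sum_{T\in\mathcal F}c(T)x(T):x\in Q_1\Big\},\qquad Q_1=\Big\{x\ge0:\sum_{T\ni v}x(T)\le a(v)\ \ (v\in V)\Big\},$$

and its companion for the family of all subtrees,

$$(P_2)\qquad \max\Big\{\sum_{u,v\in V}c(u,v)x(u,v):x\in Q_2\Big\},$$

$$Q_2=\Big\{x\ge0:\sum_u x(u,v)\le a(v)\ \ (v\in V),\quad x(u,v)\le x(u,w)\ \ (w\in[u,v])\Big\}.$$

Their Theorems 1–3 show that both polytopes are integral if $a$ is integer valued and nondecreasing away from some root. We ask what happens without monotonicity.

The first question is how far exact integrality extends. In Section 2 we show that the root may be replaced by a path, on which the capacities are unrestricted. For $Q_1$, no weaker hypothesis suffices among those that only compare the capacities of adjacent vertices.

The second and main question concerns an arbitrary positive integer valued $a$. Let $\gamma_i=\gamma_i(R,a)$ be the least $\gamma\ge1$ such that the optimum of $P_i$ is at most $\gamma$ times its integer optimum for all $c$ (and, if $i=1$, all $\mathcal F$). For a positive integer $b$, a *$b$-descent from $u$* is a path $[u,v]$, possibly with $u=v$, such that $a(v)=b$ and all its other vertices have capacity greater than $b$. Put

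$$\Phi_b(u)=\min\Big\{\sum_{z\in Z}\Big(\frac{a(z)}b\Big)^{b+1}: Z\subseteq V\text{ meets every $b$-descent from }u\Big\},$$

$$\Psi=\Psi(R,a)=\max_{u,b}\ \Phi_b(u)^{1/(b+1)}.$$

One-vertex descents show that $\Psi\ge1$, and $\Psi=1$ for the capacities of [2]. In Section 3 we prove that, for every such pair $(R,a)$,

$$\Psi/32\ \le\ \gamma_2\ \le\ \gamma_1\ \le\ 40\,\Psi.$$

The upper bound is algorithmic, and it remains valid when integer upper bounds are imposed on the variables of $P_1$.

The earlier bounds known to us use coarser parameters. With $\beta=\min a$, the general theory of packing programs gives a gap of $O(n^{1/(\beta+1)})$, see Srinivasan [9]. It gives $O(s^{1/\beta})$ if each subtree has at most $s$ vertices [1]. These bounds can be arbitrarily far from the truth on a given capacitated tree.

The closest work is by Emek, Kutten, Shalom and Zaks [5]. For unit weights and arbitrary capacities they obtain an approximation ratio equal to the largest number of non-root leaves of a subtree. They leave open the weighted case and the case of bounded $\max a/\min a$. Our theorem gives ratio $40\Psi$ in the first case and a constant ratio in the second. It concerns the worst family on $(R,a)$, so special families may do better. For paths with edge capacities, the gap is at most $4$ by Chekuri, Mydlarz and Shepherd [3], and at most $5/2$ by Harb [7].

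The third question concerns the covering problem

$$(C_0)\qquad \min\Big\{\sum_{T\in\mathcal C}c(T):\mathcal C\subseteq\mathcal F,\ \bigcup\mathcal C=V\Big\},\qquad c\ge0.$$

Theorem 5 of [2] solves it in polynomial time for fork-free families. In Section 4 we define a *fork number*, which is $1$ exactly for those families. If it is at most a given $k$, we solve $C_0$ in $O(knm^k)$ operations. Section 5 contains estimates of $\Psi$ and some hardness results.

## 2. Packing with capacities monotone off a path

We identify subtrees with their vertex sets. When $R$ has a root $r$, we write $p(v)$ for the predecessor of $v$ and $S(v)$ for its set of successors. The subtree $R(v)$ consists of $v$ and its descendants, and $r(T)$ is the vertex of $T$ nearest to $r$.

We pass between the two polytopes by the layer decomposition of [2]. Let $\mathcal F^\circ$ contain one copy $(u,T)$ of each subtree $T$ for each $u\in T$.

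**Observation.** *The map $\xi\mapsto x$ given by $x(u,v)=\sum_{T\ni v}\xi(u,T)$ sends the polytope $Q_1$ of $\mathcal F^\circ$ onto $Q_2$, and its integer points onto those of $Q_2$. In particular $\gamma_2\le\gamma_1$.*

The image clearly lies in $Q_2$. Conversely, if $x\in Q_2$ and $t\ge0$, then $\{v:x(u,v)>t\}$ is empty or is a subtree containing $u$. Let $\xi(u,T)$ be the length of the interval of those $t$ for which this set equals $T$. Then $\xi$ is a preimage of $x$, and it is integral if $x$ is.

Call $a$ *monotone off* a subtree $C$ if $a(u)\le a(v)$ whenever $v\notin C$ and $u$ is the neighbour of $v$ towards $C$. In [2], $C$ is a single vertex. The dual of $P_1$ is

$$(D_1)\qquad \min\Big\{\sum_v a(v)y(v):y\ge0,\ \sum_{v\in T}y(v)\ge c(T)\ \ (T\in\mathcal F)\Big\}.$$

**Theorem 1.** *Let $a$ be monotone off a path $P$. If $c$ is integral, then $D_1$ has an integral optimal solution. If $a$ is integral, then $Q_1$ and $Q_2$ are integral polytopes.*

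**Proof.** By induction on $|V\setminus P|$ we find optimal solutions $x$ of $P_1$ and $y$ of $D_1$, with $x$ integral if $a$ is, and $y$ integral if $c$ is. By the Observation this suffices. If $V=P$, the constraint matrix is an interval matrix, hence totally unimodular.

Otherwise we apply one step of the dual greedy algorithm of [2]. Take a leaf $v\notin P$, with neighbour $u$. Let $\eta$ be the largest of $0$ and the weights of the members of $\mathcal F$ equal to $\{v\}$. Remove these members. Delete $v$ from $R$ and from every other member containing it, and lower the weight of each such member by $\eta$. Let $x',y'$ be the solutions given by induction, with common value $W$.

Extend $y'$ by $y(v)=\eta$. The result is feasible in $D_1$ and has value $W+\eta a(v)$. Apply $x'$ to the original subtrees. Each of them that contains $v$ also contains $u$, so the load $L$ at $v$ satisfies $L\le a(u)\le a(v)$. The value is $W+\eta L$. If $\eta>0$, add $a(v)-L$ units of a member $\{v\}$ of weight $\eta$. The two values now agree. ∎

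**Proposition 2.** *Suppose that $a$ is not monotone off any path. Then there is a positive integer valued $a'$ whose differences along edges have the same signs as those of $a$, and for which $Q_1$ has a fractional vertex for some $\mathcal F$.*

**Proof.** As long as possible, delete a leaf whose capacity is at least that of its neighbour. Then $a$ is monotone off the remaining tree $C$, so $C$ has three leaves $v_1,v_2,v_3$. Their neighbours $u_1,u_2,u_3$ in $C$, which need not be distinct, satisfy $a(u_i)>a(v_i)$. As $R$ is a tree, we can choose an integral $a'\ge2$ with $a'(u)-a'(v)=\operatorname{sign}(a(u)-a(v))$ on every edge $uv$.

Let $Y$ be the subtree spanned by $v_1,v_2,v_3$. Let $\mathcal F$ consist of the trees $T_k=Y\setminus\{v_i,v_j\}$, where $\{i,j,k\}=\{1,2,3\}$, and the trees $F_w=\{w\}\cup\{v_i:u_i=w\}$, where $w\in\{u_1,u_2,u_3\}$.

Equality in the constraints at $u_k$ and $v_k$ gives $x(T_i)+x(T_j)=1$. So these equalities for $k=1,2,3$ have the unique solution $x(T_k)=1/2$, $x(F_w)=a'(w)-3/2$. Every other vertex has load at most $3/2$. Hence $x$ is a vertex of $Q_1$. ∎

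## 3. Packing with arbitrary capacities

In this section $a$ is positive and integer valued. We round by sampling subtrees and then discarding some of them, as in [1]. Treating large and small sets separately is familiar from square-root bounds for set packing, see [6]. Here the size of a subtree is measured on a system of minimum cuts, one system for each capacity value.

Root $R$ at any vertex. Call the integers $1\le b<m$ *levels*. Fix a level $b$, and put $\alpha(v)=a(v)/b$ and $V_b=\{v:a(v)\ge b\}$. Define $f_b$ on $V_b$, from the leaves inwards, by

$$f_b(v)=\begin{cases}1&\text{if }a(v)=b,\\[2pt] \min\Big\{\alpha(v)^{b+1},\ \sum_{w\in S(v)\cap V_b}f_b(w)\Big\}&\text{if }a(v)>b.\end{cases}$$

By induction, $f_b(v)$ is the minimum of $\sum_{z\in Z}\alpha(z)^{b+1}$ over the sets $Z$ that meet all $b$-descents from $v$ lying in $R(v)$. Indeed, if $a(v)>b$, such a set either contains $v$ or does the same job for each successor of $v$ in $V_b$. Hence $f_b(v)\le\Phi_b(v)$.

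Let $\psi\ge1$ be the least multiple of $1/38$ such that $f_b(v)\le\psi^{b+1}$ for all levels $b$ and all $v\in V_b$. Then $\psi\le\Psi+1/38$.

The following notions depend on the level. A vertex $v\in V_b$ is a *gate* if $f_b(v)=\alpha(v)^{b+1}$. Every vertex of capacity $b$ is a gate, and every gate has $\alpha(v)\le\psi$. A *cell* is a component of the forest induced by the non-gates of $V_b$. For a cell $K$, let $Z(K)$ be the set of gates whose predecessor lies in $K$. At each vertex of $K$ the minimum defining $f_b$ is attained by the sum, so

$$\sum_{z\in Z(K)}\alpha(z)^{b+1}=f_b(r(K))\le\psi^{b+1}.\tag{1}$$

Call $T\in\mathcal F$ *heavy in $K$* if $r(T)\in K$ and $\sum_{z\in T\cap Z(K)}\alpha(z)^b>(2\psi)^b$. For $x\in Q_1$, the capacity constraints and (1) give

$$\sum_{T\text{ heavy in }K}x(T)\ \le\ (2\psi)^{-b}\sum_{z\in Z(K)}a(z)\alpha(z)^b\ \le\ b\,2^{-b}\psi.\tag{2}$$

Finally, give each $T\in\mathcal F$ a *test set*

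$$Z_b(T)=\begin{cases}\{r(T)\}&\text{if $r(T)$ is a gate},\\ T\cap Z(K)&\text{if $r(T)$ lies in a cell $K$ and $T$ is not heavy in $K$},\\ \{p(r(K))\}&\text{if $T$ is heavy in $K$, and $p(r(K))$ exists and is a gate},\\ \emptyset&\text{otherwise.}\end{cases}$$

In every case

$$\sum_{z\in Z_b(T)}\alpha(z)^b\le(2\psi)^b.\tag{3}$$

### A rounding algorithm for $P_1$

The input is a point $x\in Q_1$ with $x\le1$. Put $\lambda=1/(20\psi)$.

Form a random family $\mathcal A$ by taking each $T\in\mathcal F$ independently with probability $\lambda x(T)$. Mark $T\in\mathcal A$ if, at some level $b$, one of the following holds:

i) some vertex of $Z_b(T)$ lies in at least $b$ members of $\mathcal A\setminus\{T\}$;

ii) $r(T)$ lies in a cell $K$, and some member of $\mathcal A\setminus\{T\}$ is heavy in $K$.

Return the family $\mathcal B$ of unmarked members of $\mathcal A$.

**Claim 1.** *Every vertex $v$ lies in at most $a(v)$ members of $\mathcal B$.*

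**Proof.** Otherwise choose an overloaded vertex $v$ of least capacity $b$. Then $b<m$, and we work at level $b$. At least $b+1$ members of $\mathcal B$ contain $v$, and their roots lie on $[r,v]$. Let $T$ be one whose root is nearest to $v$, and let $T_1,\dots,T_b$ be others. They all contain $[r(T),v]$, so this path lies in $V_b$ by the choice of $v$.

Since $v$ is a gate, the path has a first gate $z$. If $T$ is not heavy in any cell, then $z\in Z_b(T)$, and $T$ is marked by i). So $T$ is heavy in a cell $K$.

No $T_i$ is marked by ii), so no $r(T_i)$ lies in $K$. Each $r(T_i)$ is therefore a proper ancestor of $r(K)$. Thus $w=p(r(K))$ exists and lies in all of $T_1,\dots,T_b$. By the choice of $v$ we have $a(w)\ge b$. As $w$ is adjacent to $K$ but not in $K$, it is a gate. Then $Z_b(T)=\{w\}$, and $T$ is marked by i), a contradiction. ∎

**Claim 2.** *$\Pr(T\in\mathcal B)\ge x(T)/(38\psi)$ for every $T\in\mathcal F$.*

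**Proof.** Conditions i) and ii) depend only on $\mathcal A\setminus\{T\}$, so they are independent of the event $T\in\mathcal A$. A union bound over $b$-element subfamilies shows that a vertex $z$ lies in at least $b$ members of $\mathcal A\setminus\{T\}$ with probability at most

$$(\lambda a(z))^b/b!\le(e\lambda\alpha(z))^b.$$

By (3), condition i) holds at level $b$ with probability at most $(2e\lambda\psi)^b=(e/10)^b$. By (2), condition ii) holds at level $b$ with probability at most $b2^{-b}/20$. The sum over all $b\ge1$ is

$$\frac e{10-e}+\frac1{10}<0.4734<\frac9{19}.$$

Hence $\Pr(T\in\mathcal B)\ge\frac{10}{19}\lambda x(T)=x(T)/(38\psi)$. ∎

### A family with a large gap

A standard bad example for packing programs has one constraint of capacity $b$ for every $b+1$ columns, see [1]. We must place these constraints in a prescribed tree without overloading the vertices between them. For this we use the digit-interleaving order of Morton [8].

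Let $q\ge2$ be an integer and let $N\ge1$ be a power of two. A *letter* is a pair of integers $(g,j)$ with $1\le g\le q$ and $0\le j<N$. A *word* is a sequence of letters $(g_1,j_1),\dots,(g_q,j_q)$ with $g_1\le\dots\le g_q$. Any $q$ letters, distinct or not, can be arranged into a word. The number of words is

$$\binom{2q-1}{q}N^q\le\tfrac12(4N)^q.\tag{4}$$

**Claim 3.** *The words can be listed so that any $t$ consecutive words involve at most $4qt^{1/q}$ different letters.*

**Proof.** Keep together the $N^q$ words with the same $(g_1,\dots,g_q)$. Order them by the integer obtained by interleaving the $\log_2N$ binary digits of $j_1,\dots,j_q$, most significant digits first. For each power of two $s\le N$, the list then splits into blocks of $s^q$ consecutive words. Within a block each $g_i$ is fixed and each $j_i$ takes $s$ values, so a block involves at most $qs$ letters.

If $t>N^q$, the claim holds because there are only $qN$ letters. If $1\le t\le N^q$, let $s$ be the least power of two with $s^q\ge t$. Then $s\le N$ and $s<2t^{1/q}$, and the $t$ words lie in at most two blocks. ∎

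**Theorem 3.** *For every tree $R$ and every positive integer valued $a$,*

$$\Psi/32\le\gamma_2\le\gamma_1\le40\,\Psi.$$

*Moreover, given $\mathcal F$, a rational $c$ and a rational $x\in Q_1$, a randomised polynomial-time algorithm finds an integral $\bar x\in Q_1$ with $\bar x\le\lceil x\rceil$ and expected value at least $cx/(40\Psi)$.*

**Proof.** We begin with the algorithm. First set $x(T)=0$ wherever $c(T)<0$. Both $\lfloor x\rfloor$ and $x'=x-\lfloor x\rfloor$ lie in $Q_1$. Round $x'$ as above, and let $\bar x$ be the better of $\lfloor x\rfloor$ and the incidence vector of $\mathcal B$. By Claims 1 and 2, $\bar x$ is feasible, and its expected value $E$ satisfies

$$cx=c\lfloor x\rfloor+cx'\le(1+38\psi)E\le(2+38\Psi)E\le40\Psi E.$$

All exponents in the computation are at most $m$, and $f_b\le n$. So $\psi$, the cells and the test sets are found in polynomial time. The same estimate holds for real data and gives $\gamma_1\le40\Psi$.

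By the Observation, it remains to show that $\gamma_2\ge\Psi/32$. We may assume $\Psi\ge4$. Choose $u$ and $b$ with $\Phi_b(u)=\Psi^q$, where $q=b+1$. Root $R$ at $u$, and again write $\alpha=a/b$.

In the union of the $b$-descents from $u$, give each vertex $z$ the flow capacity $\lfloor\alpha(z)^q\rfloor$. This is at least $\alpha(z)^q/2$, since $\alpha(z)\ge1$. By the max-flow min-cut theorem there is an integral flow of value at least $\Psi^q/2$ from $u$ to the ends of the descents. Each end has flow capacity $1$. The ends that receive flow therefore form a set $D$ such that $a(v)=b$ for $v\in D$, and

$$|D|\ge\Psi^q/2,\qquad |D\cap R(z)|\le\alpha(z)^q\quad(z\in V).\tag{5}$$

List $D$ in depth-first order, so that each set $D\cap R(z)$ is consecutive. Let $N$ be the largest power of two with $4N\le\Psi$. By (4) and (5), we can assign the words, in the order of Claim 3, to an initial segment of $D$. For each letter $\sigma$, let $T_\sigma$ be the union of the paths $[u,v]$ over those $v$ whose word contains $\sigma$.

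A vertex $z$ lies in $T_\sigma$ exactly when $\sigma$ occurs in a word assigned to $D\cap R(z)$. By (5) and Claim 3, this happens for at most $4q\,a(z)/b$ letters. So $x(T_\sigma)=b/(4q)$ is a fractional packing, of total size $Nb/4$.

On the other hand, any $b+1$ of these trees, distinct or not, share the vertex that carries a word formed from their letters. That vertex has capacity $b$, so an integral packing has size at most $b$. The ratio is at least $N/4>\Psi/32$, already for unit weights.

To transfer the example to $P_2$, let $u_\sigma$ be the vertex with the word $\sigma\sigma\cdots\sigma$. These vertices are distinct. Put

$$c(u_\sigma,u_\sigma)=2-|T_\sigma|,\qquad c(u_\sigma,v)=1\quad(v\in T_\sigma\setminus\{u_\sigma\}),$$

and let all other coefficients be $0$. A member $(w,T)$ of $\mathcal F^\circ$ then has weight $\sum_{v\in T}c(w,v)=1$ if $w=u_\sigma$ and $T\supseteq T_\sigma$ for some $\sigma$. Otherwise its weight is at most $0$. By the Observation, $P_2$ has optimum at least $Nb/4$ and integer optimum at most $b$. ∎

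## 4. Covering with forks of bounded size

**Definition.** Members $T_1,\dots,T_k$ of $\mathcal F$, where $k\ge2$, form a *fork of size $k$ at $v$* if each $T_i$ has vertices $x_i,y_i$ that lie in no other $T_j$ and satisfy $v\in[x_i,y_i]$. The *fork number* $\varphi(\mathcal F)$ is the largest size of a fork, or $1$ if there is none.

The forks of [2] are those of size two. It is proved there that a cover from a fork-free family can be shrunk to a partition. This is the case $\varphi=1$ of the next theorem.

**Theorem 4.** *Let $\mathcal C\subseteq\mathcal F$ be an inclusionwise minimal cover of $R$. There are subtrees $U(T)\subseteq T$, for $T\in\mathcal C$, that cover $R$ and are such that each vertex lies in at most $\varphi(\mathcal F)$ of them.*

**Proof.** For each $T\in\mathcal C$, fix a vertex $v_T\in T$ that lies in no other member of $\mathcal C$. Consider the systems of subtrees that cover $R$ and satisfy $v_T\in U(T)\subseteq T$. One such system is $\mathcal C$ itself.

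Direct the edges of each $U(T)$ away from $v_T$. The *size* of an arc $(u,v)$ is the number of vertices on the side of $v$ when the edge $uv$ is deleted from $R$. Let $N_j$ be the total number of arcs of size $j$ in all the $U(T)$. Choose a system for which $(N_{n-1},\dots,N_1)$ is lexicographically least.

Suppose that $\mathcal K=\{T:v\in U(T)\}$ has at least two members. We show that $\mathcal K$ is a fork at $v$. Let $T\in\mathcal K$. Then $v_T\ne v$, so $v_T$ lies in a component $B$ of $R-v$. It suffices to find $y\in T\setminus B$ that lies in no other member of $\mathcal K$, for then $v\in[v_T,y]$.

Suppose there is no such $y$. Replace $U(T)$ by $U(T)\cap B$. For each other $T'\in\mathcal K$, replace $U(T')$ by $U(T')\cup(T'\setminus B)$, which is a union of two subtrees containing $v$. The new system covers $R$, because the sets $T'\setminus B$ cover $T\setminus B$.

The tree $U(T)$ has lost the arc from $B$ to $v$, of size $n-|B|$. Every retained arc keeps its direction. A new edge of $U(T')$ lies outside $B$. It does not separate $v_{T'}$ from $v$, since the old $U(T')$ contained both. It is therefore directed away from $v$, and its size is less than $n-|B|$. This contradicts the choice of the system. ∎

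The bound is exact if restrictions to subtrees are allowed. Given a fork of size $k$, intersect its members with $R'=\bigcup_i[x_i,y_i]$. They form a minimal cover of $R'$, and in any shrinking of this cover all $k$ pieces contain $v$.

### A recursion for $C_0$

Assume that $\mathcal F$ covers $R$, and let $k\ge\varphi(\mathcal F)$. Let $\mathcal L(v)$ consist of all subfamilies of at most $k$ members of $\mathcal F$, each of which contains $v$. Write $c(L)$ for the total weight of a subfamily $L$. Root $R$ at $r$, and for $J,L\in\mathcal L(v)$ compute, from the leaves inwards,

$$G(v,L)=\sum_{w\in S(v)}\min\{H(w,J'):J'\subseteq L,\ J'\in\mathcal L(w)\},$$

$$H(v,J)=\min\{c(L'\setminus J)+G(v,L'):J\subseteq L'\in\mathcal L(v),\ L'\ne\emptyset\}.$$

**Theorem 5.** *If $c\ge0$ and $\varphi(\mathcal F)\le k$, then the optimum of $C_0$ is $H(r,\emptyset)$. An optimal cover can be found in $O(knm^k)$ operations.*

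**Proof.** A *labelling* chooses a nonempty $L_v\in\mathcal L(v)$ for every $v$. Its cost is $\sum_v c(L_v\setminus L_{p(v)})$, where $L_{p(r)}=\emptyset$.

Since $c\ge0$, the minimum of $c(L'\setminus J)$ over $J\subseteq L\cap L'$ is $c(L'\setminus L)$. By induction, $G(v,L)$ is the least cost contributed by $R(v)\setminus\{v\}$ when $L_v=L$. Hence $H(r,\emptyset)$ is the least cost of a labelling.

The trees used in a labelling form a cover whose weight is at most the cost of the labelling. Conversely, take an optimal cover that is inclusionwise minimal, apply Theorem 4, and put $L_v=\{T:v\in U(T)\}$. This labelling pays for each $T$ exactly once, at the root of $U(T)$.

There are at most $\sum_{j\le k}2^j\binom mj\le e^2m^k$ pairs $J\subseteq L$ to examine for each vertex and each edge. Each pair takes $O(k)$ operations. An optimal labelling is recovered by tracing back. ∎

## 5. Further observations

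We first estimate $\Psi$. A *local minimum* of $a$ is a subtree on which $a$ is constant and all of whose neighbours have larger capacity. If $n\ge2$, $R$ has $\ell$ leaves, $a$ has $d$ local minima and $\beta=\min a$, then

$$\Psi\le\min\big\{\max a/\beta,\ \ d^{1/(\beta+1)},\ \ \ell^{1/(\beta+1)}\big\}.$$

For the first bound take $Z=\{u\}$. For the other two, let $Z$ be the set of ends of the $b$-descents from $u$, and root $R$ at $u$. The subtrees $R(v)$, $v\in Z$, are disjoint, and each contains a leaf and a local minimum. The capacities of [2] have $d=1$.

The last bound is attained on every tree with $n\ge3$: give the leaves capacity $\beta$ and the other vertices capacity $\beta\ell$. Thus, on each such tree, the worst gap over integer capacities at least $\beta$ is $\Theta(\ell^{1/(\beta+1)})$.

For a particular $a$, however, all three bounds may be poor. Take a long path with capacities alternately $2$ and $M>2$, and attach a leaf of capacity $1$ to each of its vertices. Then $\Phi_1\le9$, $\Phi_2\le2$ and $\Phi_M\le1$. So $\Psi\le3$, whatever $M$ and the length may be.

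We turn to hardness. Theorem 1 solves the integer packing problem when $a$ is monotone off a path, but with three local minima the problem is already NP-hard. Take three paths of length $N$ from a centre of capacity $N$, and give capacity $N-j+1$ to the vertices at depth $j$. Represent each triple of a three-dimensional matching instance on $\{1,\dots,N\}^3$ by the subtree reaching those three depths, with weight $|T|$. An integral packing has weight $\sum_v a(v)$ exactly when each depth on each path is the end of one chosen tree, that is, when it is a perfect matching.

Nor can the ratio $40\Psi$ be replaced by $O(\Psi^{1-\varepsilon})$ for a deterministic polynomial-time algorithm, unless P = NP. The reduction in [5] represents the stable set problem on $N$ vertices on a star with at most $N^2$ leaves, so that $\Psi\le N$. Approximating that problem within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [10].

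Finally, the exponent in Theorem 5 has the right order.

**Proposition 6.** *Under the Exponential Time Hypothesis, $C_0$ cannot be solved for families with $\varphi\le k$ in time $g(k)(nm)^{o(k)}$, for any computable $g$, even when $R$ is a star.*

**Proof.** Under this hypothesis, the existence of a $k$-clique in a graph on $\{1,\dots,N\}$ cannot be decided in time $g(k)N^{o(k)}$ [4]. We use substars $A_{ij}$ and $B_{ij}$ of weight $j$, for $1\le i\le k$ and $1\le j\le N$, all containing the centre. For a chosen subfamily, let $y_i$ be the largest $j$ such that $A_{ij}$ is chosen, or $0$ if there is none. Define $z_i$ in the same way from the $B_{ij}$.

A disjunction of conditions of the forms $y_i>s$ and $z_i>s$ can be enforced by one leaf. For each of its conditions, put the leaf in all $A_{ij}$, respectively all $B_{ij}$, with $j>s$.

First enforce "$y_i>s$ or $z_i>N-s$" for all $i$ and all $0\le s\le N$. These conditions say that $y_i+z_i\ge N+1$. A cover of weight at most $k(N+1)$ must have equality for every $i$. Then $1\le y_i\le N$, and $y_i\ne s$ is equivalent to "$y_i>s$ or $z_i>N+1-s$". We can therefore also enforce "$y_i\ne s$ or $y_h\ne t$" for all $i<h$ and all equal or nonadjacent vertices $s,t$.

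A cover of weight at most $k(N+1)$ now exists exactly when the graph has a $k$-clique. The star has $O(k^2N^2)$ leaves. The family is a union of $2k$ chains under inclusion, and a fork contains at most one member of each chain. So $\varphi\le2k$. ∎

## References

[1] N. BANSAL, N. KORULA, V. NAGARAJAN and A. SRINIVASAN, On k-column sparse packing programs, arXiv:0908.2256.

[2] I. BÁRÁNY, J. EDMONDS and L. A. WOLSEY, Packing and covering a tree by subtrees, *Combinatorica* **6** (1986), 221–233.

[3] C. CHEKURI, M. MYDLARZ and F. B. SHEPHERD, Multicommodity demand flow in a tree and packing integer programs, *ACM Transactions on Algorithms* **3** (2007), Article 27.

[4] J. CHEN, X. HUANG, I. A. KANJ and G. XIA, Strong computational lower bounds via parameterized complexity, *Journal of Computer and System Sciences* **72** (2006), 1346–1367.

[5] Y. EMEK, S. KUTTEN, M. SHALOM and S. ZAKS, Multicast communications in tree networks with heterogeneous capacity constraints, arXiv:1904.10215.

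[6] M. M. HALLDÓRSSON, J. KRATOCHVÍL and J. A. TELLE, Independent sets with domination constraints, *Discrete Applied Mathematics* **99** (2000), 39–54.

[7] E. HARB, Improved integrality gap for multicommodity flow on trees, arXiv:2609.07949.

[8] G. M. MORTON, *A computer oriented geodetic data base and a new technique in file sequencing*, Technical report, IBM, Ottawa (1966).

[9] A. SRINIVASAN, Improved approximation guarantees for packing and covering integer programs, *SIAM Journal on Computing* **29** (1999), 648–670.

[10] D. ZUCKERMAN, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing* **3** (2007), 103–128.
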